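# Leakage between layers in the harmonic polynomial connection problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandlimited layer of spherical harmonics can be re-expanded without loss in any layer an even number of steps below it. We ask how much is lost in other steps. For the weighted Jacobi connection problem with arbitrary real parameters greater than $-1$, we find the best degree-independent bound on the loss, valid whenever the number of retained coefficients meets an explicit threshold. It follows that for $a,b\ge-\frac12$ and $|\sigma|,|\tau|<\frac12$, the best constant in Muckenhoupt's inequality for partial sums of $(a,b)$-Jacobi series in $L^2((1-x)^{a+\sigma}(1+x)^{b+\tau}dx)$ is $\sec(\pi\max\{|\sigma|,|\tau|\})$. If the weight is changed at only one endpoint, or the problem is ultraspherical, we obtain the best constant throughout Muckenhoupt's $L^2$ range. For a step of one between fixed orders on the sphere, the inverse of the $N\times N$ connection matrix has norm asymptotic to $\frac{2}{\pi^2}\log N$.

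*Keywords*: connection problem, Jacobi polynomials, principal angles, best constants.

## 1 Introduction

The spherical harmonic transforms of Slevinsky [13, 14] move between orders in steps of two. In such a step, an expansion of degree at most $n$ remains an expansion of degree at most $n$, and the connection matrix is a finite product of Givens rotations. The connection problem in [14] makes sense for any two orders, and for any two pairs of Jacobi parameters, but in general the expansions do not terminate. We determine how much of a function can then leak past the bandlimit.

For square sections, this is equivalent to finding the norm of a Jacobi partial sum operator with respect to a different Jacobi weight. The study of these operators goes back to Pollard [10] and Hirschman [4], and Muckenhoupt [7] found the exact range of power weights for which they are uniformly bounded. The related transplantation theorem is due to Askey [1]. These results leave the constants unspecified, and we are not aware of a later determination of the best ones.

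The closest exact results concern other operators. Helson and Szegő [3] relate the weighted norm of the Riesz projection to an angle between subspaces, and for the weight $|x|^{2\sigma}$ that norm is $\sec\pi\sigma$; see Krupnik's survey [6]. In scattering theory, Pushnitski [11] identifies the essential norm of a difference of spectral projections as the largest sine of a phase shift.

Our bound holds for the operator norm at finite degree, and it is attained in the limit. As in the Fejér–Riesz proof of Hilbert's inequality [2, Chap. IX], the argument is a change of contour. We move the inner product from $(-1,1)$ to the rest of the real line, where each factor obeys an inequality with a hypergeometric weight. A Sturm comparison of the two weights completes the estimate.

## 2 Fundamentals

Let $w_{\alpha,\beta}(z)=(1-z)^\alpha(1+z)^\beta$, with principal branches. Values on the real axis are always limits from above. The inner product and norm are those of $L^2(-1,1)$ unless stated otherwise.

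For $\alpha,\beta>-1$, let $\tilde P_n^{(\alpha,\beta)}$ be the orthonormal Jacobi polynomials. The functions $\hat P_n^{(\alpha,\beta)}=\sqrt{w_{\alpha,\beta}}\,\tilde P_n^{(\alpha,\beta)}$ form an orthonormal basis, which we call a layer. For $N\ge1$, let $E_N^{\alpha,\beta}$ be the orthogonal projection onto:
$$
\mathcal V_N^{\alpha,\beta}=\{\sqrt{w_{\alpha,\beta}}\,p:\deg p<N\}.
$$

### 2.1 The bandlimited connection problem

Throughout, $\alpha,\beta,\gamma,\delta>-1$ and:
$$
\sigma=\frac{\gamma-\alpha}2,\qquad \tau=\frac{\delta-\beta}2,\qquad a=\frac{\alpha+\gamma}2,\qquad b=\frac{\beta+\delta}2.
$$

**Definition 2.1.** The *leakage* from $M$ terms of the layer $(\gamma,\delta)$ past $N$ terms of the layer $(\alpha,\beta)$ is:
$$
\lambda_{M,N}=\big\|(\mathcal I-E_N^{\alpha,\beta})E_M^{\gamma,\delta}\big\|.
$$

This is the worst relative error made by converting an expansion of length $M$ and keeping $N$ coefficients.

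Let $C_N=(\langle\hat P_\ell^{(\alpha,\beta)},\hat P_n^{(\gamma,\delta)}\rangle)_{0\le\ell,n<N}$. Its least singular value is $(1-\lambda_{N,N}^2)^{1/2}$. In particular, $\lambda_{N,N}$ is unchanged when the two layers are exchanged.

Let $S_N^{(a,b)}$ map a function to the first $N$ terms of its $(a,b)$-Jacobi series. Multiplication by $\sqrt{w_{\gamma,\delta}}$ carries $L^2(w_{\gamma,\delta})$ isometrically onto $L^2(-1,1)$. It carries $S_N^{(a,b)}$ to the oblique projection with range $\mathcal V_N^{\gamma,\delta}$ and kernel $(\mathcal V_N^{\alpha,\beta})^\perp$. Hence:
$$
\big\|S_N^{(a,b)}\big\|_{L^2(w_{a+\sigma,b+\tau})}=\|C_N^{-1}\|=(1-\lambda_{N,N}^2)^{-1/2}.\tag{1}
$$

## 3 Bounding the leakage

Define:
$$
\Lambda(\alpha,\gamma)=\begin{cases}
\left|\sin\frac\pi2(\gamma-\alpha)\right|, & \gamma\ge|\alpha|-1,\\[4pt]
\left|\sin\frac\pi2(\gamma-\alpha)\right|\big/\left|\sin\frac\pi2(\gamma+\alpha)\right|, & \gamma<-\alpha-1,\\[4pt]
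1, & \gamma<\alpha-1.
\end{cases}
$$
Exactly one case applies, since $\gamma>-1$. Put $\Lambda=\max\{\Lambda(\alpha,\gamma),\Lambda(\beta,\delta)\}$.

**Theorem 3.1.** *Let $\alpha,\beta,\gamma,\delta>-1$. Then $\lambda_{M,N}\le\Lambda$ whenever:*
$$
N-M\ge\max\{\sigma,-\alpha-\tfrac12\}+\max\{\tau,-\beta-\tfrac12\}.\tag{2}
$$
*Conversely, $\liminf\lambda_{M,N}\ge\Lambda$ along every sequence with $N\to\infty$ and $M/N\to1$.*

For $a,b\ge-\frac12$, condition (2) reads $2M+\gamma+\delta\le2N+\alpha+\beta$, which says that the bandlimit is not lowered. When $\sigma$ and $\tau$ are non-negative integers, $\Lambda=0$, and we recover the terminating expansions of [13, 14]. We prove the upper bound here and the converse in Section 4.

### 3.1 A family of weights

Let $\mathbb G=\{x\in\mathbb R:|x|>1\}$. Call a real triple $(L,\nu,\nu')$ *admissible* if $L>0$, $\nu,\nu'>-1$ and $L+1>|\nu|+|\nu'|$. The next two lemmas are proved in Appendix A.

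**Lemma 3.2.** *To each admissible triple there correspond a function $R$, analytic on the closed upper half-plane except at $\pm1$, and a positive function $T$ on $\mathbb G$, with the following properties.*

1. *On $(-1,1)$, $R=e^{\mathrm i\phi}$ with $\phi$ real and $\phi'<0$.*
2. *On $(1,\infty)$, $R=e^{\mathrm i\pi\nu}+\mathrm iT$.*
3. *As $z\to\infty$, $|R|\asymp|z|^L$. As $z\to1$, with $\nu_+=\max\{\nu,0\}$:*
$$
R-e^{\mathrm i\pi\nu}=\mathcal O(|z-1|^{\nu_+}),\qquad (R-e^{\mathrm i\pi\nu})^{-1}=\mathcal O\big(|z-1|^{-\nu_+}\,|\log|z-1||\big).
$$
4. *If $\tilde R,\tilde T$ belong to $(L,\nu',\nu)$, then $R(z)=e^{\mathrm i\pi(L+1)}\overline{\tilde R(-\bar z)}$ and $T(x)=\tilde T(-x)$.*
5. *If $L=2M-1+\nu+\nu'$ for an integer $M\ge1$, then $R-e^{\mathrm i\pi\nu}$ vanishes only at $M-1$ points of $(-1,1)$.*

For $\kappa>-1$, write $\kappa\preceq\nu$ if either $\kappa=\nu$ or $|\kappa|\le\nu$.

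**Lemma 3.3.** *Let $(L_1,\nu,\nu')$ be admissible, and let $L_2\ge L_1$, $\kappa\preceq\nu$ and $\kappa'\preceq\nu'$. Then $(L_2,\kappa,\kappa')$ is admissible, and the corresponding weights satisfy $T_1\le\eta^2T_2$ on $\mathbb G$ with $\eta=1$. If $\nu=\nu'\ge0$, one may take:*
$$
\eta^2=\frac{\Gamma(\frac{L_1+1}2+\nu)\,\Gamma(\frac{L_2+1}2-\nu)}{\Gamma(\frac{L_1+1}2-\nu)\,\Gamma(\frac{L_2+1}2+\nu)}.\tag{3}
$$

In the next two subsections, $\epsilon,\epsilon'\in(-\frac12,\frac12]$ satisfy $\epsilon+\epsilon'<1$. The function $\chi$ equals $\cos\pi\epsilon$ on $(1,\infty)$ and $\cos\pi\epsilon'$ on $(-\infty,-1)$.

### 3.2 Below the bandlimit

**Lemma 3.4.** *Let:*
$$
\nu=\gamma+\tfrac12-\epsilon,\qquad\nu'=\delta+\tfrac12-\epsilon',\qquad L_1=2M-1+\nu+\nu',
$$
*and suppose that $(L_1,\nu,\nu')$ is admissible, with functions $R_1,T_1$. For every real polynomial $p$ of degree less than $M$:*
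$$
\int_{\mathbb G}\frac{\chi\,p^2\,|w_{\gamma,\delta}|}{T_1}\,dx\le\frac12\int_{-1}^1p^2w_{\gamma,\delta}\,dx.
$$

*Proof.* Consider:
$$
\Psi=\frac{p^2w_{\gamma,\delta}}{e^{-\mathrm i\pi\nu}R_1-1}.
$$
By Lemma 3.2(4), $e^{-\mathrm i\pi\nu}R_1(z)=\overline{e^{-\mathrm i\pi\nu'}\tilde R_1(-\bar z)}$. Thus $\overline{\Psi(-\bar z)}$ has the same form as $\Psi$ with the endpoints exchanged, and statements about $x\ge1$ transfer to $x\le-1$.

The function $\Psi$ is analytic in the open upper half-plane and is $\mathcal O(|z|^{-2+\epsilon+\epsilon'})$ at infinity. Near $1$ it is $\mathcal O(|z-1|^{\min\{\gamma,\,\epsilon-1/2\}}|\log|z-1||)$, and the exponent exceeds $-1$. Therefore its integral along the real axis, indented above the poles in $(-1,1)$, vanishes.

We take real parts. On $(1,\infty)$, $w_{\gamma,\delta}=e^{-\mathrm i\pi\gamma}|w_{\gamma,\delta}|$, so $\Psi=e^{-\mathrm i\pi\epsilon}p^2|w_{\gamma,\delta}|/T_1$. Hence $\mathbb G$ contributes the left-hand side of the inequality. On $(-1,1)$, away from the poles, $\operatorname{Re}\Psi=-\frac12p^2w_{\gamma,\delta}$ because $|R_1|=1$. Finally, each indentation contributes:
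$$
-\mathrm i\pi\operatorname{Res}\Psi=-\pi\,p^2w_{\gamma,\delta}/\phi'\ge0.\qquad\square
$$

### 3.3 Above the bandlimit

Let $g\in C_c^\infty(-1,1)$ be real and orthogonal to $\mathcal V_N^{\alpha,\beta}$, and let:
$$
h(z)=\frac1\pi\int_{-1}^1\frac{g(x)\sqrt{w_{\alpha,\beta}(x)}}{z-x}\,dx.
$$
Then $h$ is continuous on the closed upper half-plane, real on $\mathbb G$, and $\mathcal O(|z|^{-N-1})$ at infinity. On $(-1,1)$, $\operatorname{Im}h=-g\sqrt{w_{\alpha,\beta}}$.

**Lemma 3.5.** *Let $L_2=2N+\alpha+\beta+\epsilon+\epsilon'$, and let $(L_2,\kappa,\kappa')$ be admissible, with functions $R_2,T_2$. Suppose that:*
$$
\cos\pi\alpha+\sin\pi(\kappa-\epsilon)\ge0,\qquad\text{and}\qquad\kappa=\alpha+\epsilon-\tfrac12\ \text{ if }\alpha\ge1,\tag{4}
$$
*and that $(\beta,\kappa',\epsilon')$ satisfies the same conditions. Then:*
$$
\int_{\mathbb G}\frac{\chi\,h^2\,T_2}{|w_{\alpha,\beta}|}\,dx\le2\|g\|^2.
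$$

*Proof.* Put:
$$
U=-\mathrm ie^{-\mathrm i\pi(\alpha+\epsilon)}R_2,\qquad\Phi=\frac{h^2(1+U)}{w_{\alpha,\beta}}.
$$
By the choice of $L_2$, $\overline{U(-\bar z)}=-\mathrm ie^{-\mathrm i\pi(\beta+\epsilon')}\tilde R_2(z)$, so the endpoints again play symmetric roles.

At infinity, $\Phi=\mathcal O(|z|^{-2+\epsilon+\epsilon'})$. If $\alpha<1$, then $\Phi=\mathcal O(|z-1|^{-\alpha})$ near $1$. If $\alpha\ge1$, then (4) gives $U=-e^{-\mathrm i\pi\kappa}R_2$ with $\kappa>0$, so $\Phi=\mathcal O(|z-1|^{\kappa-\alpha})=\mathcal O(|z-1|^{\epsilon-1/2})$. In either case $\int_{\mathbb R}\Phi\,dx=0$.

On $(-1,1)$ we have $|U|=1$, whence:
$$
\operatorname{Re}\Phi\ge\frac{\operatorname{Re}(h^2)-|h|^2}{w_{\alpha,\beta}}=-2g^2.
$$
On $(1,\infty)$:
$$
\operatorname{Re}\Phi=\frac{h^2}{|w_{\alpha,\beta}|}\big[\cos\pi\alpha+\sin\pi(\kappa-\epsilon)+T_2\cos\pi\epsilon\big]\ge\frac{\chi h^2T_2}{|w_{\alpha,\beta}|}.
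$$
The same lower bound holds on $(-\infty,-1)$. Integration gives the result. $\square$

### 3.4 Proof of the upper bound

We may assume $\sigma,\tau\ge-\frac12$, since otherwise $\Lambda=1$. Let $f=\sqrt{w_{\gamma,\delta}}\,p$, with $p$ real and $\deg p<M$. The functions $g$ of Section 3.3 are dense among the real functions in $(\mathcal V_N^{\alpha,\beta})^\perp$, because that space has finite codimension. It therefore suffices to bound $\langle g,f\rangle$.

Suppose that $\epsilon,\epsilon',\kappa,\kappa'$ have been chosen so that Lemmas 3.3–3.5 apply, and so that:
$$
|\sin\pi\sigma|\le\Lambda\cos\pi\epsilon,\qquad|\sin\pi\tau|\le\Lambda\cos\pi\epsilon'.\tag{5}
$$
The requirement $L_2\ge L_1$ is:
$$
N-M\ge(\sigma-\epsilon)+(\tau-\epsilon').\tag{6}
$$
It implies that $w_{\sigma,\tau}\,p\,h=\mathcal O(|z|^{-2+\epsilon+\epsilon'})$ at infinity, so this function integrates to zero over $\mathbb R$. Taking imaginary parts:
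$$
\langle g,f\rangle=-\sin\pi\sigma\int_1^\infty|w_{\sigma,\tau}|\,p\,h\,dx+\sin\pi\tau\int_{-\infty}^{-1}|w_{\sigma,\tau}|\,p\,h\,dx.
$$
Since $|w_{\sigma,\tau}|^2=|w_{\gamma,\delta}/w_{\alpha,\beta}|$, Eq. (5), the three lemmas and the Cauchy–Schwarz inequality give:
$$
|\langle g,f\rangle|\le\Lambda\left(\int_{\mathbb G}\frac{\chi p^2|w_{\gamma,\delta}|}{T_1}dx\right)^{1/2}\left(\int_{\mathbb G}\frac{\chi h^2\,\eta^2T_2}{|w_{\alpha,\beta}|}dx\right)^{1/2}\le\eta\Lambda\|f\|\|g\|.\tag{7}
$$

It remains to choose the parameters. At the right endpoint there are two cases.

**(A)** *Suppose $\gamma\ge|\alpha|-1$.* Take $\epsilon=0$, so that $\nu=\gamma+\frac12\ge|\alpha|-\frac12$. If $\nu\ge\frac12-|\alpha|$, take $\kappa=|\alpha|-\frac12$. Then $|\kappa|\le\nu$ and (4) holds with equality. Otherwise $|\alpha|-\frac12\le\nu<\frac12-|\alpha|$, and we take $\kappa=\nu$. Then $|\alpha|<\frac12$ and $\sin\pi\kappa\ge\sin\pi(|\alpha|-\frac12)=-\cos\pi\alpha$, so (4) holds.

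**(B)** *Suppose $\gamma<-\alpha-1$.* Take $\epsilon=a+\frac12\in(-\frac12,0)$, so that $\nu=\sigma$ and $\cos\pi\epsilon=|\sin\pi a|$. Take $\kappa=\nu$. Then $\alpha<0$ and $\kappa-\epsilon=-\alpha-\frac12$, so (4) holds with equality.

In both cases:
$$
\kappa\preceq\nu,\qquad\nu>-\tfrac12,\qquad|\sin\pi\sigma|=\Lambda(\alpha,\gamma)\cos\pi\epsilon,\qquad\sigma-\epsilon=\max\{\sigma,-\alpha-\tfrac12\}.
$$
Choose $\epsilon',\kappa'$ in the same way at the left endpoint. Since $\nu,\nu'>-\frac12$, the triple $(L_1,\nu,\nu')$ is admissible. Moreover (5) holds, and (6) is the hypothesis (2). Eq. (7) now gives $\lambda_{M,N}\le\Lambda$. $\square$

## 4 Sharpness

We prove the converse in Theorem 3.1. By reflection, it suffices to show that $\liminf\lambda_{M,N}\ge\Lambda(\alpha,\gamma)$. The passage from Jacobi series to Hankel transforms is a standard one; compare Igari [5].

### 4.1 The limit at an endpoint

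For $\alpha>-1$, the Hankel transform $H_\alpha$, with kernel $\sqrt{k\theta}J_\alpha(k\theta)$, is a unitary involution of $L^2(0,\infty)$. Let $\Pi$ denote multiplication by the indicator of $(0,1)$. Embed $L^2(-1,1)$ isometrically in $L^2(0,\infty)$ by:
$$
(W_Nf)(\theta)=\sqrt{\frac{\sin(\theta/N)}N}\,f\big(\cos(\theta/N)\big),\qquad0<\theta<N\pi,
$$
extended by zero. With $\varphi_n(\vartheta)=\sqrt{\sin\vartheta}\,\hat P_n^{(\alpha,\beta)}(\cos\vartheta)$, the projection $W_NE_N^{\alpha,\beta}W_N^*$ has the kernel:
$$
\frac1N\sum_{n<N}\varphi_n(\theta/N)\,\varphi_n(\theta'/N).
$$

The Mehler–Heine formula [15, Thm. 8.1.1] gives $\varphi_n(t/n)\to\sqrt tJ_\alpha(t)$ locally uniformly for $t>0$. Also $\varphi_n(\vartheta)=\mathcal O(((n+1)\vartheta)^{\alpha+1/2})$ when $(n+1)\vartheta$ is bounded and $\vartheta\le\frac\pi2$ [15, Thm. 7.32.2]. As $k^{2\alpha+1}$ is integrable at zero, the kernel converges boundedly on compact subsets of $(0,\infty)^2$ to that of $H_\alpha\Pi H_\alpha$.

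The projections therefore converge weakly. They converge strongly because the limit is again an orthogonal projection. Likewise $W_NE_M^{\gamma,\delta}W_N^*\to H_\gamma\Pi H_\gamma$ strongly, since $M/N\to1$. Hence:
$$
\liminf\lambda_{M,N}\ge\lambda_\infty:=\|(\mathcal I-\Pi)H_\alpha H_\gamma\Pi\|.
$$

### 4.2 The limiting operator

The Mellin transform $F\mapsto\int_0^\infty F(k)k^{2s-1/2}dk$, for $s\in\mathrm i\mathbb R$, is a multiple of a unitary map. It takes $L^2(0,1)$ onto the Hardy space $\mathcal H^2$ of the right half-plane. Put $\xi=\frac{\alpha+1}2$ and $\zeta=\frac{\gamma+1}2$. In this representation, $H_\alpha$ is the reflection $s\mapsto-s$ followed by multiplication by $4^s\Gamma(\xi+s)/\Gamma(\xi-s)$. So $H_\alpha H_\gamma$ is multiplication by:
$$
\Theta(s)=\frac{\Gamma(\xi+s)\Gamma(\zeta-s)}{\Gamma(\xi-s)\Gamma(\zeta+s)}.
$$
Thus $\lambda_\infty$ is the norm of $\psi\mapsto P_-(\Theta\psi)$ on $\mathcal H^2$, where $P_-$ projects onto $(\mathcal H^2)^\perp=\{\psi(-s):\psi\in\mathcal H^2\}$. We treat the three cases of $\Lambda(\alpha,\gamma)$ in turn.

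Dilations preserve $\mathcal H^2$, and $\Theta(rs)\to\cos\pi\sigma-\mathrm i\sin\pi\sigma\operatorname{sgn}(\operatorname{Im}s)$ as $r\to\infty$. The operator with symbol $\operatorname{sgn}$ is equivalent to the one with kernel $1/(\pi(x+y))$ on $L^2(0,\infty)$, which has norm one [2, Chap. IX]. Hence $\lambda_\infty\ge|\sin\pi\sigma|$ in every case.

If $\gamma<-\alpha-1$, then $\xi+\zeta<\frac12$. By Stirling's formula, $\mathcal H^2$ contains both:
$$
\psi(s)=\frac{\Gamma(\zeta+s)}{\Gamma(1-\xi+s)}\qquad\text{and}\qquad\psi_1(s)=\frac{\Gamma(\xi+s)}{\Gamma(1-\zeta+s)}.
$$
The functions $\Theta(s)\psi(s)$, $\psi(-s)$ and $\psi_1(s)$ equal $\Gamma(\xi+s)\Gamma(\zeta-s)/\pi$ multiplied by $\sin\pi(\xi-s)$, $\sin\pi(\xi+s)$ and $\sin\pi(\zeta-s)$, respectively. Consequently:
$$
\sin\pi(\xi+\zeta)\,\Theta(s)\psi(s)=\sin\pi(\xi-\zeta)\,\psi(-s)+\sin(2\pi\xi)\,\psi_1(s).
$$
Applying $P_-$ gives $\lambda_\infty\ge|\sin\pi\sigma|/|\sin\pi a|$.

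If $\gamma<\alpha-1$, then $\psi(s)=\Gamma(\zeta+s)/\Gamma(\xi+s)$ lies in $\mathcal H^2$ and $\Theta(s)\psi(s)=\psi(-s)$, so $\lambda_\infty=1$. This completes the proof of Theorem 3.1. $\square$

## 5 The best constant for Jacobi partial sums

Muckenhoupt's theorem [7], specialized to $L^2$, states that the operators $S_N^{(a,b)}$ are uniformly bounded on $L^2(w_{a+\sigma,b+\tau})$ exactly when:
$$
|\sigma|<\min\{\tfrac12,a+1\},\qquad|\tau|<\min\{\tfrac12,b+1\}.\tag{8}
$$
In this range, define:
$$
\mathcal K(a,\sigma)=\begin{cases}\sec\pi\sigma,&a\ge-\frac12,\\[4pt]\left(1-\dfrac{\sin^2\pi\sigma}{\sin^2\pi a}\right)^{-1/2},&-1<a<-\frac12.\end{cases}
$$

**Theorem 5.1.** *Let $a,b>-1$ and assume (8). Suppose that at least one of the following holds:*

1. *$a,b\ge-\frac12$;*
2. *$\sigma=0$ or $\tau=0$;*
3. *$a=b$ and $\sigma=\tau$.*

*Then, in the operator norm of $L^2(w_{a+\sigma,b+\tau})$:*
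$$
\sup_N\big\|S_N^{(a,b)}\big\|=\lim_{N\to\infty}\big\|S_N^{(a,b)}\big\|=\max\{\mathcal K(a,\sigma),\mathcal K(b,\tau)\}.
$$

*Proof.* The right-hand side is $(1-\Lambda^2)^{-1/2}$. By Eq. (1) and the converse in Theorem 3.1, it suffices to prove $\lambda_{N,N}\le\Lambda$. Under (8), both sides are invariant under exchange of the layers, which negates $\sigma$ and $\tau$.

In case 1, we may thus assume $\sigma+\tau\le0$, and then (2) holds with $M=N$.

In case 2, we may assume $\tau=0$ and $\sigma\ge0$. Choose $\epsilon,\kappa$ by (A) or (B), which gives $\nu\ge0$. At the left endpoint, take $\epsilon'=\frac12$ and $\kappa'=\nu'=\beta$. Conditions (4) and (5) hold there, and $(2N-1+\nu+\beta,\nu,\beta)$ is admissible. Condition (6) becomes $\max\{\sigma,-\alpha-\frac12\}\le\frac12$, which is true. So Eq. (7) applies.

In case 3, split $L^2(-1,1)$ into even and odd functions. On each part, the map:
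$$
f\mapsto(1+y)^{-1/4}f\big(\sqrt{(1+y)/2}\big)
$$
is a multiple of a unitary map onto $L^2(-1,1)$. It takes the two parts of $\mathcal V_N^{\alpha,\alpha}$ onto $\mathcal V_{\lceil N/2\rceil}^{\alpha,-1/2}$ and $\mathcal V_{\lfloor N/2\rfloor}^{\alpha,1/2}$, and similarly for $\gamma$. Case 2 applies to each part. $\square$

**Remark 5.2.** The extra hypothesis cannot be dropped. Let $a=b<-\frac12$ and $\tau=-\sigma\ne0$, and put $q=a+1<\frac12$. The single entry of $C_1$ is:
$$
\frac{\Gamma(q)^2}{\Gamma(q+\sigma)\Gamma(q-\sigma)}=\prod_{j\ge0}\left(1-\frac{\sigma^2}{(q+j)^2}\right).
$$
Since $q<1-q$, its square is less than the same product taken over $j\in\mathbb Z$, which equals $1-\sin^2\pi\sigma/\sin^2\pi q$. Thus $\|S_1^{(a,a)}\|>\mathcal K(a,\sigma)$, and the threshold $-\frac12$ in case 1 cannot be lowered.

## 6 Harmonic polynomials on the sphere and the disk

### 6.1 Truncation in weighted norms

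**Corollary 6.1.** *Let $|\sigma|,|\tau|<\frac12$. Consider truncation at degree $n$ of spherical harmonic expansions in $L^2(\mathbb S^2,(1-\cos\theta)^\sigma(1+\cos\theta)^\tau d\Omega)$, or of Zernike expansions in $L^2(\mathbb D^2,(1-r^2)^\sigma r^{2\tau}\,r\,dr\,d\theta)$. In both cases the supremum over $n$ of the operator norms is $\sec(\pi\max\{|\sigma|,|\tau|\})$.*

*Proof.* The angular Fourier modes remain orthogonal for these weights. On mode $m$, truncation is either zero or a Jacobi partial sum, with $(a,b)=(|m|,|m|)$ on the sphere and $(0,|m|)$ on the disk. Apply case 1 of Theorem 5.1. $\square$

### 6.2 Odd steps

The spherical layer of order $m\ge0$ is the Jacobi layer $(m,m)$, up to sign. For an odd step $\Lambda=1$. So for fixed orders and growing degree $n$, retaining $o(n)$ extra coefficients does not prevent almost total leakage in the worst case. Proportional oversampling does prevent it.

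**Corollary 6.2.** *Let $m,\mu,n,n'$ be non-negative integers with $m\le\mu+1$, $\mu\le n\le n'$ and $m\le n'$. If an expansion of order $\mu$ and degree at most $n$ is converted to order $m$ and truncated at degree $n'$, then the relative error is at most:*
$$
\left|\sin\frac{\pi(\mu-m)}2\right|\left(\frac{n+1}{n'+1}\right)^{\mu+1/2}.
$$

*Proof.* Use Eq. (7) with $M=n-\mu+1$, $N=n'-m+1$ and choice (A) at both endpoints. Then $\nu=\nu'=\mu+\frac12$, $L_1=2n+2$ and $L_2=2n'+2$. By Eq. (3), pairing $j$ with $-j$:
$$
\eta^2=\prod_{j=-\mu}^{\mu}\frac{n+1+j}{n'+1+j}\le\left(\frac{n+1}{n'+1}\right)^{2\mu+1}.\qquad\square
$$

Without oversampling, a step of one degenerates only logarithmically.

**Theorem 6.3.** *Fix $\alpha,\beta>-1$. For the connection between $(\alpha+1,\beta)$ and $(\alpha,\beta)$, and for the connection between $(\alpha+1,\alpha+1)$ and $(\alpha,\alpha)$:*
$$
\|C_N^{-1}\|=\frac2{\pi^2}\log N+\mathcal O\big(\sqrt{\log N}\big),\qquad N\to\infty.
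$$

The proof is in Appendix B. By Eq. (1) and the second case with $\alpha=-\frac12$, this is also the norm of the Legendre partial sum operator in the Chebyshev-weighted $L^2$ space.

## 7 Discussion

The termination of the connection problem in steps of two corresponds to the zeros of the sine in Theorem 3.1. For $\gamma\ge|\alpha|-1$ and $\delta\ge|\beta|-1$, the worst leakage over all degrees, when the bandlimit is not lowered, depends only on the distances from $\gamma-\alpha$ and $\delta-\beta$ to the even integers. The two endpoints contribute through a maximum, so their effects do not accumulate.

We have not determined the best constant in the part of the range (8) outside the three cases of Theorem 5.1. Remark 5.2 shows that it can exceed the endpoint constants there. Our method is also specific to $L^2$, and it does not address the best constants in $L^p$.

## Appendix A. The hypergeometric weights

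For an admissible triple, the four numbers $c_{\pm\pm}=(L+1\pm\nu\pm\nu')/2$ are positive. Put $A=\frac{z-1}2$, $B=\frac{z+1}2$, and:
$$
u=\sqrt{\frac{\Gamma(c_{++})\Gamma(c_{+-})}{\Gamma(c_{-+})\Gamma(c_{--})}},\qquad v=\sqrt{\Gamma(c_{++})\Gamma(c_{+-})\Gamma(c_{-+})\Gamma(c_{--})}.
$$
The weighted Jacobi equation of real degree is:
$$
\big((z^2-1)y'\big)'=Vy,\qquad V=\frac{L^2-1}4+\frac{\nu^2}{2(z-1)}-\frac{\nu'^2}{2(z+1)}.\tag{9}
$$
It has the solutions:
$$
\begin{aligned}
I&=\frac{u}{\Gamma(\nu+1)}\,A^{\nu/2}B^{-(L+1+\nu)/2}\,{}_2F_1(c_{++},c_{+-};\nu+1;A/B),\\
K&=\frac{v}{2\pi\Gamma(L+1)}\,A^{\nu/2}B^{-(L+1+\nu)/2}\,{}_2F_1(c_{++},c_{+-};L+1;1/B).
\end{aligned}
$$
Both are positive on $(1,\infty)$. The behaviour of ${}_2F_1$ at argument one [8, §15.4(ii)] gives, as $z\to\infty$:
$$
I\sim\frac{\Gamma(L)}v\left(\frac z2\right)^{(L-1)/2},\qquad K\sim\frac v{2\pi\Gamma(L+1)}\left(\frac z2\right)^{-(L+1)/2}.\tag{10}
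$$
Hence:
$$
(z^2-1)(I'K-IK')=\frac1\pi,\qquad\frac{K(x)}{I(x)}=\frac1\pi\int_x^\infty\frac{dt}{(t^2-1)I(t)^2}\quad(x>1).\tag{11}
$$

For non-integer $\nu$, write $I_{\pm\nu}$ for the function $I$ with parameter $\pm\nu$. The two have the same leading term in Eq. (10), so their difference is a multiple of $K$. At $z=1$ we find $(z^2-1)(I_\nu'I_{-\nu}-I_\nu I_{-\nu}')=\frac2\pi\sin\pi\nu$. Therefore:
$$
I_{-\nu}-I_\nu=2\sin(\pi\nu)\,K.\tag{12}
$$

*Proof of Lemma 3.2.* Define $R=e^{\mathrm i\pi\nu}+\mathrm iI/K$. Let $T=I/K$ on $(1,\infty)$, and let $T(x)=\tilde T(-x)$ for $x<-1$. Property 2 is immediate.

On $(-1,1)$, $\overline{I_{\pm\nu}}=e^{\mp\mathrm i\pi\nu}I_{\pm\nu}$. So Eq. (12) gives $\overline K=e^{\mathrm i\pi\nu}K+\mathrm iI$ there, and this extends to integer $\nu$ by continuity. A zero of $K$ in $(-1,1)$ would then be a zero of $I$, contradicting Eq. (11).

For the remaining points, we use the fact that ${}_2F_1(p,q;c;\cdot)$ has no zeros in $\mathbb C\setminus[1,\infty)$ when $0<p,q<c$; see [12] and [8, §15.13]. This applies to $K$ because $c_{++}+c_{--}=c_{+-}+c_{-+}=L+1$. Thus $R$ is analytic as claimed.

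On $(-1,1)$, $R=\overline K/K$, and Eq. (11) gives:
$$
\phi'=-\frac1{\pi(1-x^2)|K|^2}<0,
$$
which proves property 1.

As $z\to1$, $|I|\asymp|A|^{\nu/2}$. By [8, §15.4(ii)], $|K|\asymp|A|^{-|\nu|/2}$ if $\nu\ne0$, and $|K|\asymp|\log|A||$ if $\nu=0$. Together with Eq. (10), this proves property 3.

Eq. (9) is invariant under $z\mapsto-z$ combined with $\nu\leftrightarrow\nu'$. Comparing the recessive solutions at infinity gives $K(z)=e^{-\mathrm i\pi(L+1)/2}\overline{\tilde K(-\bar z)}$. Property 4 follows on $(-1,1)$ from $R=\overline K/K$, and elsewhere by analytic continuation.

Finally, if $L=2M-1+\nu+\nu'$, Pfaff's transformation shows that $I$ is a constant multiple of $A^{\nu/2}B^{\nu'/2}P_{M-1}^{(\nu,\nu')}$. This gives property 5. $\square$

*Proof of Lemma 3.3.* Admissibility is clear, and by symmetry we need only consider $x>1$. Suppose first that $\nu\ge0$. By Eq. (11), it suffices to compare the functions $I$, and we change one parameter at a time. If $y_1,y_2$ are the functions before and after a change, with potentials $V_1,V_2$, then:
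$$
D=(x^2-1)\,y_2^2\,(y_1/y_2)'\qquad\text{satisfies}\qquad D'=(V_1-V_2)\,y_1y_2.
$$
Write $\psi_{\pm\pm}$ for the digamma function at $c_{\pm\pm}$.

1. *Increase $L_1$ to $L_2$.* Here $D(1+)=0$ and $V_1\le V_2$, so $y_1/y_2$ is at most its value $u_1/u_2$ at $1$. This value is at most one, because the digamma function is increasing and:
$$
4\,\partial_L\log u=(\psi_{++}-\psi_{-+})+(\psi_{+-}-\psi_{--})\ge0.
$$
When $\nu=\nu'$, the square of $u_1/u_2$ is the expression in Eq. (3).

2. *Replace $\nu'$ by $\kappa'$.* Since $|\kappa'|\le|\nu'|$, again $D(1+)=0$ and $V_1\le V_2$, so $y_1/y_2\le u_1/u_2$. This is at most one, because $u$ is even in $\nu'$ and, for $\nu'\ge0$, concavity of the digamma function gives:
$$
4\,\partial_{\nu'}\log u=(\psi_{++}-\psi_{+-})-(\psi_{-+}-\psi_{--})\le0.
$$

3. *Replace $\nu$ by $\kappa$.* We may assume $-\nu\le\kappa<\nu$. Near $1$, the ratio $y_1/y_2$ is $(x-1)^{(\nu-\kappa)/2}$ times a positive analytic function, so $D>0$ there. Since $V_1\ge V_2$, the ratio increases on $(1,\infty)$ to the limit $v_2/v_1$ given by Eq. (10). This limit is at most one, because $v$ is even and log-convex in $\nu$.

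If $\nu<0$, then $\kappa=\nu$. By Eq. (12), replacing $\nu$ with $|\nu|$ subtracts the same constant $2\sin\pi|\nu|$ from $T_1$ and $T_2$ on $(1,\infty)$. The case already proved then gives $T_1\le T_2$. $\square$

## Appendix B. The step of one

We prove Theorem 6.3. The even–odd splitting in the proof of Theorem 5.1 reduces the second connection to the first. For the first, we write $\mathcal V_N^{\alpha+1,\beta}$ as the graph of an explicit Cauchy-like matrix. Related product formulae occur in the work of Olshanski and Osinenko [9].

Let $\rho=\alpha+\beta+1$, $e_n=n(n+\rho)$ and $t_n=\tilde P_n^{(\alpha,\beta)}(1)$. Then $t_n=c\,n^{\alpha+1/2}(1+\mathcal O(1/n))$ with $c>0$. For $r\in\{\frac12,\frac32,\dots,N-\frac12\}$, Rodrigues' formula gives:
$$
\big\langle\hat P_n^{(\alpha,\beta)},\sqrt{w_{\alpha,\beta}}\,(1-x)^r\big\rangle=c_r\,\frac{(2n+\rho)\Gamma(n+\rho)}{t_n\,n!}\,\frac{\Gamma(n-r)}{\Gamma(n+\rho+r+1)},
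$$
where $c_r\ne0$ is independent of $n$. For $n=0$, the product $(2n+\rho)\Gamma(n+\rho)$ means $\Gamma(\rho+1)$.

Replacing $r$ by $r-1$ multiplies the last quotient by $e_n-r(r+\rho)$. So if $d_n$ denotes the coefficient for $r=N-\frac12$, the coefficient sequences of $\mathcal V_N^{\alpha+1,\beta}$ are exactly $d_nq(e_n)$ with $\deg q<N$.

Let $\omega(y)=\prod_{\ell<N}(y-e_\ell)$. By Lagrange interpolation, the coefficients with $n\ge N$ are obtained from those with $\ell<N$ through the matrix:
$$
Z_{n,\ell}=\frac{d_n\,\omega(e_n)}{d_\ell\,\omega'(e_\ell)\,(e_n-e_\ell)},\qquad\text{and thus}\qquad\|C_N^{-1}\|^2=1+\|Z\|^2.
$$
The two products are:
$$
\omega(e_n)=\frac{n!\,\Gamma(n+N+\rho)}{(n-N)!\,\Gamma(n+\rho)},\qquad\omega'(e_\ell)=(-1)^{N-1-\ell}\,\frac{\ell!\,(N-1-\ell)!\,\Gamma(\ell+N+\rho)}{(2\ell+\rho)\Gamma(\ell+\rho)}.
$$
Put $j=n-N+1$, $k=N-\ell$ and $G(y)=\Gamma(y+\frac12)/\Gamma(y)=\sqrt y\,(1+\mathcal O(1/y))$. The reflection formula yields:
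$$
-\pi Z_{n,\ell}=\frac{G(k)}{G(j-\frac12)\,(j+k-1)}\cdot\frac{t_\ell}{t_n}\cdot\frac{2n+\rho}{n+\ell+\rho}\cdot\frac{G(\ell+N+\rho)}{G(n+N+\rho)}.\tag{13}
$$

If $j>N/2$ or $k>N/2$, then $n-\ell\ge N/2$, and so $n-\ell\ge n/3$. Eq. (13) gives:
$$
Z_{n,\ell}^2=\mathcal O\big(N^2(\ell+1)^{2\alpha+1}n^{-2\alpha-4}j^{-1}\big).
$$
Summing over $\ell<N$ and $n\ge N$, these entries have Hilbert–Schmidt norm $\mathcal O(\sqrt{\log N})$.

If $j,k\le N/2$, then Eq. (13) gives:
$$
-\pi Z_{n,\ell}=\frac{\sqrt{k/j}}{j+k}\left[1+\mathcal O\left(\frac1j+\frac1k+\frac{j+k}N\right)\right].
$$
The error terms again have Hilbert–Schmidt norm $\mathcal O(\sqrt{\log N})$. The main term differs from $Y_{j,k}=(jk)^{-1/2}\mathbf 1_{j\le k}$ by at most $1/(j+k)$, which has the same Hilbert–Schmidt bound. Hence $\pi\|Z\|=\|Y\|+\mathcal O(\sqrt{\log N})$.

Finally, divide $[0,X]$, where $X=\sum_{j\le N/2}1/j$, into consecutive intervals $\Delta_j$ of length $1/j$. The matrix $Y$ has the same norm as the integral operator whose kernel is the indicator of $\bigcup_{j\le k}\Delta_j\times\Delta_k$. This differs from the Volterra operator with kernel $\mathbf 1_{x\le y}$ by a block diagonal operator of norm at most one. The Volterra operator on $[0,X]$ has norm $2X/\pi$, and $X=\log N+\mathcal O(1)$. Therefore $\|Z\|=\frac2{\pi^2}\log N+\mathcal O(\sqrt{\log N})$, and the same holds for $\|C_N^{-1}\|$. $\square$
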